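# A Short Proof of the Eigenfunction Theorem of Slow Feature Analysis for Regular Configuration Spaces and Movement Statistics

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Franzius, Sprekeler, and Wiskott that the optimal functions of Slow Feature Analysis are the lowest nonconstant eigenfunctions of a diffusion operator. The proof applies to connected bounded configuration spaces with Lipschitz boundary, when the density and the matrix of second velocity moments are bounded above and away from zero. Eigenfunctions are understood in the weak sense. We take a largest subspace on which the Δ-value stays away from its infimum, and a single orthogonal projection then produces an optimal function. The argument needs no spectral theorem, compact embedding, weak convergence, or Lagrange multipliers, and it assumes neither an optimum nor an eigenbasis. Two brief supplements treat other configuration spaces, given either the ordered eigenbasis used in the original paper or square-integrable time-lagged densities.

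## 1 Introduction

Slow Feature Analysis (SFA) looks for uncorrelated functions of an input signal whose outputs change as slowly as possible (Wiskott and Sejnowski, 2002). Franzius et al. (2007) used it to model place cells and head-direction cells. Their predictions rest on one result, their Theorem 5: the optimal functions are the eigenfunctions with the smallest nonzero eigenvalues of an operator $\mathcal D$, which is determined by the movement of the animal.

The difficult point is existence. One must exclude that the best attainable slowness is only approached, and lies below every available eigenvalue. The original proof presupposes an optimum and takes a complete set of eigenfunctions from the spectral theorem. Self-adjointness alone does not provide such a set, and without some hypothesis the conclusion fails (section 6.2). The standard rigorous proofs first establish Rellich's compactness theorem. They then either diagonalize a compact inverse operator or extract a limit from a minimizing sequence.

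Here we replace this machinery by two observations. First, finitely many linear conditions force a function to vary quickly. Second, a subspace of functions that are uniformly faster than the optimum can be enlarged by an orthogonal direction, unless that direction is itself optimal. By the first observation, the enlargement must stop.

Section 2 fixes the problem, section 3 states the two observations, and section 4 gives the theorem. Section 6.1 contains the entire proof. Sections marked by a * are supplements on which this proof does not depend.

## 2 Slow Feature Analysis

Let the configuration space $V$ be a connected open subset of a Riemannian manifold of dimension $d\ge1$. Let $p$ be the probability density of the configuration $\mathbf s$, and let $\mathbf K(\mathbf s)=\langle\mathbf v\mathbf v^T\rangle_{\mathbf v|\mathbf s}$ contain the second moments of the velocity $\mathbf v$. We write

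$$(f,g):=\int_V fg\,p\,\mathrm d\mathbf s,\qquad \Delta(f,g):=\int_V\nabla f^T\mathbf K\nabla g\;p\,\mathrm d\mathbf s, \tag{1}$$

as well as $\|g\|^2:=(g,g)$ and $\Delta(g):=\Delta(g,g)=\langle(\nabla g\cdot\mathbf v)^2\rangle$. The function space $\mathcal F$ is a real linear space that contains the constants and on which both forms are finite.

**Optimization problem:** *For $j=1,\dots,J$ in turn, find $g_j\in\mathcal F$ that minimizes $\Delta(g_j)$ subject to*

$$(g_j,1)=0,\qquad \|g_j\|=1,\qquad (g_j,g_i)=0\quad\text{for }1\le i<j. \tag{2}$$

### Eigenfunctions

Consider the operator $\mathcal D=-p^{-1}\nabla\cdot p\mathbf K\nabla$ with the boundary condition $\mathbf n^T\mathbf K\nabla f=0$. As usual, a nonzero $f\in\mathcal F$ is an *eigenfunction* with eigenvalue $\lambda$ if

$$\Delta(f,h)=\lambda\,(f,h)\qquad\text{for all }h\in\mathcal F. \tag{3}$$

On a bounded Lipschitz domain, with $p,\mathbf K\in C^1$ and $f\in C^2$ up to the boundary, integration by parts gives

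$$\Delta(f,h)=(\mathcal Df,h)+\int_{\partial V}h\,p\,\mathbf n^T\mathbf K\nabla f\,\mathrm dA .$$

For positive $p$, equation (3) then says exactly that $\mathcal Df=\lambda f$ and that $f$ obeys the boundary condition. The weak form (3) also makes sense at corners and for rough coefficients.

Setting $h=f$ in (3) shows that a normalized eigenfunction has Δ-value $\lambda$. Setting $h=1$ shows that it has zero mean if $\lambda\neq0$.

Eigenvalues are counted with multiplicity. Thus orthonormal eigenfunctions $f_1,\dots,f_J$ *have the smallest nonzero eigenvalues* if, for each $j$, the eigenvalue $\Delta_j$ of $f_j$ is the least nonzero eigenvalue that has an eigenfunction orthogonal to $f_1,\dots,f_{j-1}$.

### Regular problems

We call the problem *regular* if $V$ is covered by finitely many open sets $U_1,\dots,U_m$, each with bi-Lipschitz coordinates onto the cube $(0,1)^d$, and if in these coordinates

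$$c\le p\le c^{-1},\qquad c\,\mathbf I\le\mathbf K\le c^{-1}\mathbf I \tag{4}$$

for some $c>0$. Such charts exist whenever $V$ has compact closure and a Lipschitz (or empty) boundary. This includes rectangular and circular open fields and radial mazes, each with a circle of head directions. The functions $p$ and $\mathbf K$ need only be measurable.

For a regular problem, the unrestricted function space is the Sobolev space $\mathcal F=H^1(V)$ of all weakly differentiable $g$ with

$$\|g\|_{\mathcal F}^2:=\|g\|^2+\Delta(g)<\infty .$$

It is an infinite-dimensional Hilbert space in this norm. Since $V$ is connected, only constants have Δ-value zero. Below, closedness refers to $\|\cdot\|_{\mathcal F}$, and orthogonality refers to $(\cdot,\cdot)$ unless stated otherwise.

## 3 Theoretical methods

### 3.1 Fast subspaces

Call a subspace $W\subseteq\mathcal F$ *faster than $\lambda$* if there is a $\delta>0$ such that

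$$\Delta(w)\ge(\lambda+\delta)\|w\|^2\qquad\text{for all }w\in W. \tag{5}$$

A function that averages to zero on every cell of a fine grid has to oscillate. This is all we need to know about the geometry of $V$, and it gives

**Theorem 1** *In a regular problem, for every $\lambda\ge0$ some subspace of finite codimension in $\mathcal F$ is faster than $\lambda$.*

### 3.2 From a largest fast subspace to a slowest function

Now let $\lambda$ be the infimum of the Δ-value, and measure orthogonality by the excess $\Delta(f,g)-\lambda(f,g)$. A function that is orthogonal to a fast subspace and has positive excess can be added to that subspace. If the subspace is already as large as possible, the excess must therefore vanish. This leads to

**Theorem 2** *Let $\mathcal F$ be complete, let $M\neq\{0\}$ be a closed subspace, and put*

$$\lambda:=\inf\{\Delta(g):g\in M,\ \|g\|=1\}.$$

*If some subspace of finite codimension in $\mathcal F$ is faster than $\lambda$, then the infimum is attained.*

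## 4 Results

### 4.1 Regular problems

Applying Theorem 2 to the linear constraints in (2) yields the main result.

**Theorem 3** *In a regular problem, for every $J$ there exist $J$ orthonormal eigenfunctions with the smallest nonzero eigenvalues. Every such system solves the optimization problem, with $\Delta(f_j)=\Delta_j$. Conversely, every solution is such a system.*

The second sentence is Theorem 5 of Franzius et al. (2007). Repeated eigenvalues are allowed, and the competing functions are not required to obey any boundary condition.

### 4.2 Other problems*

Franzius et al. state no precise hypotheses on $V$, $p$, and $\mathbf K$. Instead, their proof works with an ordered eigenbasis and with the integration by parts that gives (3). Their basis is complete among the functions obeying the boundary condition, and hence in $L^2(p)$, where these functions are dense. To cover every case in which these premises hold, we record the classical

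**Theorem 4** *In any problem, regular or not, suppose that orthonormal eigenfunctions $f_0=1,f_1,f_2,\dots$ with eigenvalues $0=\Delta_0\le\Delta_1\le\dots$ are complete in $L^2(p)$. Then $f_1,\dots,f_J$ solve the optimization problem.*

One can also dispense with both the eigenbasis and the regularity of the boundary. The trajectory of the animal then takes the place of the grid.

**Theorem 5** *Let $p$ and $\mathbf K$ arise from a stationary process $\mathbf s(t)$ with continuously differentiable paths in $V$. Assume that they are continuous, with $p>0$ and $\mathbf K$ positive definite. Let $\mathcal F$ be the closure of the $C^1$ functions of finite norm $\|\cdot\|_{\mathcal F}$. Suppose that, for arbitrarily small $\tau>0$, the pair $(\mathbf s(0),\mathbf s(\tau))$ has a density $k_\tau\in L^2(p\otimes p)$ with respect to $p\otimes p$. Then the conclusions of Theorems 1 and 3 hold.*

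For example, a scalar Gaussian signal with lag correlation $\rho\in(-1,1)$ has $\|k_\tau\|^2=1/(1-\rho^2)$.

## 5 Discussion

The proof of Theorem 3 consists of one estimate on a cube and one projection for each optimal function. Beyond the basic properties of $H^1$, it uses the Cauchy–Schwarz inequality and the Riesz representation theorem, which says that every continuous linear functional on a Hilbert space is the scalar product with a fixed vector. The standard proofs use this Hilbert space background as well. They also need the following steps, all of which are absent here.

| Proof | Further steps |
|---|---|
| Franzius et al. (2007) | Presupposed optimum and eigenbasis; Lagrange multipliers; termwise application of $\mathcal D$ to a series |
| Inverse operator (e.g. Laugesen, 2012) | Rellich's theorem; construction of a compact self-adjoint inverse; its spectral theorem; eigenfunction expansion |
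| Direct method (e.g. Courant and Hilbert, 1937) | Rellich's theorem; extraction of a minimizing subsequence; passage to the limit in the Δ-value |

Theorem 1 carries the geometric content of Rellich's theorem, and we prove it in full. The saving is that the estimate is used as it stands. It is never converted into a statement about convergent subsequences, and a single grid suffices for each optimal function.

Our claim of simplification concerns the complete proof, including existence. Once an eigenbasis is granted, only Bessel's inequality remains (Theorem 4), and we claim no novelty for that argument.

### Related work

Theorem 3 is an instance of Rayleigh's principle (Courant and Hilbert, 1953, chapter VI). The estimate behind Theorem 1 is Poincaré's inequality on small cubes. It is classical, and in the form of Friedrichs' inequality it is the first step towards Rellich's theorem in Courant and Hilbert (1937, chapter VII). Describing spectra by subspaces of finite codimension goes back to Courant's maximum–minimum principle and to Glazman (1965).

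The theory of quadratic forms by Hestenes (1951) is the closest infinite-dimensional precedent for Theorem 2. It uses decompositions that are orthogonal with respect to a given form, and it shows that a strictly positive Legendre form is coercive. That theory is built on weak convergence. The statement of Theorem 2 is therefore not new. Our contribution is its proof by least codimension and the resulting direct route to Theorem 3, which we have not seen elsewhere.

The note by Geck (2014) proves without compactness that a real symmetric matrix has an eigenvalue. It subtracts the infimum of the Rayleigh quotient and shows that a nondegenerate remainder would have a positive lower bound. We follow the same plan, with a largest fast subspace in place of his determinant and matrix factorization.

Within SFA, the operator framework was developed further by Sprekeler and Wiskott (2008). Richthofer and Wiskott (2020) point out that the spectrum need not be discrete and give criteria for singular one-dimensional problems. Theorem 5 gives a different criterion, valid in any dimension. Conditions on time-lagged densities are familiar from the variational theory of Markov processes (Noé and Nüske, 2013), but no Markov property is needed here.

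### Conclusion

For regular problems, the optimality of the lowest eigenfunctions follows from the fact that finitely many linear conditions exclude all slow functions. The same argument shows that these eigenfunctions exist and that there are no other solutions.

## 6 Appendix

### 6.1 Proofs of Theorems 1–3

**Proof of Theorem 1**

Divide each of the $m$ coordinate cubes into $n^d$ cells of side $1/n$. Let $W$ consist of all $g\in\mathcal F$ whose Lebesgue integral over every cell vanishes. Its codimension is at most $mn^d$.

Fix $g\in W$ and a cell $C$, and write $\|\cdot\|_C$ for the unweighted $L^2$ norm on $C$. Let $A_i$ denote averaging over the $i$th coordinate in $C$, which does not increase this norm. On almost every segment crossing $C$ in direction $i$, the function $g$ differs from its average by at most $\int|\partial_ig|\,\mathrm ds_i$. By Cauchy–Schwarz, $\|g-A_ig\|_C\le n^{-1}\|\partial_ig\|_C$. Since $A_1\cdots A_dg=0$, telescoping gives

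$$\|g\|_C=\Big\|\sum_{i=1}^dA_1\cdots A_{i-1}(g-A_ig)\Big\|_C\le\frac1n\sum_{i=1}^d\|\partial_ig\|_C\le\frac{\sqrt d}{n}\,\|\nabla g\|_C . \tag{6}$$

Squaring, inserting the weights by (4), and summing over all cells and charts, we obtain

$$\|g\|^2\le\frac{md}{c^3n^2}\,\Delta(g). \tag{7}$$

Hence $W$ is faster than $\lambda$ when $n$ is large. ∎

**Proof of Theorem 2**

Put $q(f,g):=\Delta(f,g)-\lambda(f,g)$ and $q(g):=q(g,g)$, so that $q(g)\ge0$ on $M$.

Among the subspaces of $M$ that are faster than $\lambda$, choose one, $W$, of least codimension in $M$. This codimension is finite, because the subspace in the hypothesis can be intersected with $M$. It is nonzero by the definition of $\lambda$. Moreover, $W$ is closed, since its closure also satisfies (5).

For $w\in W$ we have $q(w)\ge\delta\|w\|^2$, and therefore

$$q(w)\le\|w\|_{\mathcal F}^2=q(w)+(1+\lambda)\|w\|^2\le\Big(1+\frac{1+\lambda}{\delta}\Big)q(w). \tag{8}$$

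So $W$ is a Hilbert space with scalar product $q$. Take $u\in M\setminus W$. By the Riesz theorem, there is a $w_0\in W$ with $q(u,w)=q(w_0,w)$ for all $w\in W$. Then $e:=u-w_0$ lies in $M\setminus W$ and is $q$-orthogonal to $W$.

Suppose that $q(e)>0$. After decreasing $\delta$, we may assume that $q(e)\ge\delta\|e\|^2$. For all $w\in W$ and $t\in\mathbb R$,

$$q(w+te)=q(w)+t^2q(e)\ge\delta\big(\|w\|^2+\|te\|^2\big)\ge\frac\delta2\,\|w+te\|^2 . \tag{9}$$

Thus $W+\mathbb Re$ is faster than $\lambda$ and has smaller codimension, a contradiction. Hence $q(e)=0$, and $e/\|e\|$ attains the infimum. ∎

**Proof of Theorem 3**

Put $f_0=1$ and $\Delta_0=0$. Suppose that orthonormal eigenfunctions $f_0,\dots,f_{j-1}$ have been chosen, and let $M$ be their orthogonal complement in $\mathcal F$. It is closed and nonzero, and its normalized elements are the functions allowed by (2) when $g_i=f_i$ for $i<j$. By Theorems 1 and 2, the Δ-value attains a minimum $\lambda$ among them. Since $M$ contains no nonzero constant, $\lambda>0$.

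Let $e$ be any minimizer, and define $q$ as above. Since $q$ is nonnegative on $M$ and $q(e)=0$, Cauchy–Schwarz gives $q(e,h)=0$ for all $h\in M$. In addition,

$$q(e,f_i)\overset{(3)}{=}(\Delta_i-\lambda)(e,f_i)=0\qquad\text{for }0\le i<j. \tag{10}$$

As $M$ and $f_0,\dots,f_{j-1}$ span $\mathcal F$, the function $e$ satisfies (3). It is an eigenfunction with eigenvalue $\lambda$.

Conversely, let $f$ be a normalized eigenfunction with eigenvalue $\mu\ne0$ that is orthogonal to $f_1,\dots,f_{j-1}$. It has zero mean and so lies in $M$. Therefore $\mu=\Delta(f)\ge\lambda$, with equality exactly when $f$ is a minimizer.

Thus $\Delta_j=\lambda$, and the possible choices of $f_j$ and of $g_j$ form the same nonempty set. Induction on $j$ completes the proof. ∎

### 6.2 Supplements*

**Proof of Theorem 4**

The function $f_j$ satisfies (2) with $g_i=f_i$ and has Δ-value $\Delta_j$. Let $g$ satisfy the same constraints, and put $u_N:=\sum_{k=j}^N(g,f_k)f_k$. By (3), $\Delta(u_N,g-u_N)=0$. Hence

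$$\Delta(g)\ge\Delta(u_N)=\sum_{k=j}^N\Delta_k\,(g,f_k)^2\ge\Delta_j\|u_N\|^2 .$$

By completeness, $\|u_N\|\to\|g\|=1$. ∎

**Proof of Theorem 5**

Locally, $p$ and $\mathbf K$ are bounded above and away from zero. The weakly differentiable functions of finite norm therefore form a Hilbert space, in which only constants have Δ-value zero. The space $\mathcal F$ is a closed infinite-dimensional subspace that contains the constants. Apart from these facts, the proof of Theorem 3 uses regularity only through the conclusion of Theorem 1, which we now establish.

For $g\in C^1\cap\mathcal F$, Cauchy–Schwarz along the path and stationarity give

$$2\|g\|^2-2\,(k_\tau,g\otimes g)_{L^2(p\otimes p)}=\Big\langle\big(g(\mathbf s(\tau))-g(\mathbf s(0))\big)^2\Big\rangle\le\tau\int_0^\tau\big\langle(\nabla g\cdot\dot{\mathbf s})^2\big\rangle\,\mathrm dt=\tau^2\Delta(g). \tag{11}$$

By continuity, the resulting inequality holds on all of $\mathcal F$.

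Finite sums of products are dense in $L^2(p\otimes p)$, so we can choose a finite sum $\sum_i a_i\otimes b_i$ within distance $1/2$ of $k_\tau$. If $g$ is orthogonal to all the $a_i$, then $(k_\tau,g\otimes g)\le\frac12\|g\|^2$, and (11) yields $\|g\|^2\le\tau^2\Delta(g)$. These $g$ form a subspace of finite codimension, which is faster than $\lambda$ once $\tau^{-2}>\lambda$. ∎

**Why a hypothesis is needed**

Let $V=\mathbb R\times S^1$, $\mathbf K=\mathbf I$, and $p(x,\phi)=1/(2\pi^2(1+x^2))$. Eigenfunctions with nonzero eigenvalue exist, for instance $\cos\phi$. Now take a smooth odd function $\psi\neq0$ supported in $1\le|x|\le2$, and put $g_n(x,\phi):=\psi(x/n)$. This function has zero mean, and $p$ varies by a factor of at most 4 on its support. Hence

$$\frac{\Delta(g_n)}{\|g_n\|^2}\le\frac4{n^2}\,\frac{\int\psi'^2\,\mathrm dx}{\int\psi^2\,\mathrm dx}\longrightarrow0 .$$

No eigenfunction with nonzero eigenvalue is therefore optimal, even for $J=1$.
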